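# When does a two-sequence modulus-based method converge for every parameter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus method without splitting solves a symmetric positive definite linear complementarity problem for every positive value of its parameter. We ask when the first two-sequence method of Bashirizadeh and Hajarian keeps this property. Let $A$ be symmetric positive definite with diagonal $D$, and let the parameter matrix be $\theta D$. The Jacobi version with relaxation factor $\alpha$ converges for all $\theta>0$, all right-hand sides and all initial guesses if and only if $\alpha\rho(D^{-1}A)\le(1+\sqrt5)/2$. The Gauss–Seidel version does so whenever the numbering of the unknowns is red–black, and we determine its worst-case rate in that case up to an absolute constant. On a 2-connected sparsity graph, every other numbering fails for some strictly diagonally dominant symmetric positive definite matrix.

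*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 65F10.

*Keywords.* Linear complementarity problem, modulus-based method, positive definite matrix, red–black numbering

## 1. Introduction

Contact problems, obstacle problems and bound-constrained quadratic programs lead to the linear complementarity problem LCP$(q,A)$ [5]. Given $A\in R^{n\times n}$ and $q\in R^n$, it asks for $z\in R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

Van Bokhoven [11] rewrote (1) as an equation containing an absolute value, and Dong and Jiang [6] introduced a positive parameter. For symmetric positive definite $A$, the resulting modulus method converges for every value of the parameter, but each step requires a linear solve with a shift of $A$. Bai [1] avoided this solve by splitting $A$, and Zhang [12] added a second sweep. The usual convergence conditions for splitting methods restrict the parameter; see [8, 12, 13] for $H_+$-matrices, [1, 10] for positive definite matrices, and the review [9].

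Bashirizadeh and Hajarian [2] proposed two methods that update two sequences. Their Method I keeps the absolute value fixed during both sweeps, while Method II refreshes it. Write $A=D-B$ with $D=\operatorname{diag}(A)$, and take the parameter matrix $\Lambda=\theta D$. The theorems of [2] are the same for both methods. They require an $H_+$-matrix and either $\theta>\rho(D^{-1}|B|)$ or, with relaxation factor $\alpha$, $\theta\ge1/(2\alpha)$ together with further conditions.

Since its absolute value is fixed, Method I approximates one step of the unsplit method. This paper asks when it also inherits convergence for every $\theta>0$. For symmetric positive definite $A$, not necessarily an $H_+$-matrix, we prove the following.

- For Jacobi splittings, it does so exactly when $\alpha\rho(D^{-1}A)\le(1+\sqrt5)/2$. The methods of [1, 12] and Method II cannot do so unless $\alpha\rho(D^{-1}A)\le1$.
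- For Gauss–Seidel splittings and a red–black numbering, it always does so, at a rate that we determine up to an absolute constant. Here too, Method II and the two-step method can fail.
- For Gauss–Seidel splittings, a sparsity graph has a numbering that works for all its matrices exactly when it is bipartite. On a 2-connected graph, only red–black numberings work.

The closest results known to us without a parameter restriction, apart from those for the unsplit method, concern Douglas–Rachford and ADMM schemes with symmetric Gauss–Seidel inner sweeps [3, 4]. Those schemes start their sweeps differently and converge in any numbering, which Method I does not. Our proofs use energy functions in place of nonnegative majorant matrices. The idea of adding an integral of the nonlinearity to a quadratic energy comes from the Lur'e–Popov theory of absolute stability; see [7] for discrete time.

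The rest of the paper is arranged as follows.

Section 2: Notation and lemmas.
Section 3: The methods and a test for periodic orbits.
Section 4: Convergence theorems and their converses.
Section 5: Examples and comparisons.
Section 6: Conclusions.

## 2. Preliminaries

We write $A=D-L-U$ and $B=L+U$, where $L$ and $U$ are strictly lower and upper triangular. SPD means symmetric positive definite. Absolute values are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_\Lambda^2=x^T\Lambda x$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\rho(D^{-1}|B|)<1$.

The graph of a symmetric matrix $A$ has vertices $1,\dots,n$ and an edge $\{i,j\}$ whenever $i\ne j$ and $a_{ij}\neq0$.

- An *increasing path* consists of two edges $\{i,k\},\{k,l\}$ with $i<k<l$.
- The numbering is *red–black* if there is no increasing path.
- A graph with at least three vertices is *2-connected* if deleting any one vertex leaves it connected.

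In a red–black numbering, call a vertex red if it has no smaller neighbour, and black otherwise. Listing the red vertices first preserves the order of the endpoints of every edge. It therefore only permutes $L$ and $U$, and gives

$$A=\begin{bmatrix}D_1&-C\\-C^T&D_2\end{bmatrix},\qquad D_1,\ D_2\text{ diagonal}. \tag{2}$$

**Lemma 2.1.** [1, 5] *Let $A$ be SPD, $\Lambda$ a positive diagonal matrix and $\gamma>0$. Then LCP$(q,A)$ has a unique solution $z^*$, the equation*

$$(\Lambda+A)x=(\Lambda-A)|x|-\gamma q \tag{3}$$

*has a unique solution $x^*$, and $z^*=(|x^*|+x^*)/\gamma$.*

By (3), every vector of $R^n$ equals $x^*$ for a suitable $q$.

**Lemma 2.2.** *Put $t_+=\max\{t,0\}$ and $t_-=\min\{t,0\}$. For $\omega>0$ and $t^*\in R$, define*

$$f(t)=t_+^2+\omega t_-^2,\qquad \phi(t)=f(t)-f(t^*)-f'(t^*)(t-t^*).$$

*Let $e=t-t^*$, $u=|t|-|t^*|$ and $d\in R$. Then*

(a) $0\le\phi(t)\le\max\{1,\omega\}e^2$;

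(b) $\phi(t)\le\omega e^2+\frac14(e+u)^2+\frac12(e^2-u^2)$;

(c) $\phi(t+d)-\phi(t)+\min\{1,\omega\}d^2\le d\,[(e+d+u)+\omega(e+d-u)]$.

*Proof.* The function $f$ is convex, and $f'$ has Lipschitz constant $2\max\{1,\omega\}$. This gives (a) and

$$\phi(t+d)-\phi(t)\le(f'(t)-f'(t^*))d+\max\{1,\omega\}d^2.$$

Since $f'(t)-f'(t^*)=(e+u)+\omega(e-u)$, (c) follows.

The term $\omega t_-^2$ contributes at most $\omega e^2$ to $\phi$, and $t_+^2$ contributes $(t_+-t^*_+)^2-2t^*_+t_-$. Now $t_+-t_+^*=(e+u)/2$ and $e^2-u^2=2(|tt^*|-tt^*)\ge-4t_+^*t_-$, which proves (b). □

## 3. Modulus-based methods for LCP$(q,A)$

Let $A=F_1-G_1=F_2-G_2$. Both methods start from $x^{(0)},y^{(0)}\in R^n$ and return $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.

**Method 3.1.** *Method I of* [2].

$$\begin{cases}(\Lambda+F_1)y^{(k+1)}=G_1y^{(k)}+(\Lambda-A)|x^{(k)}|-\gamma q,\\(\Lambda+F_2)x^{(k+1)}=G_2y^{(k+1)}+(\Lambda-A)|x^{(k)}|-\gamma q.\end{cases} \tag{4}$$

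**Method 3.2.** *Method II of* [2]. *Replace $|x^{(k)}|$ by $|y^{(k+1)}|$ in the second line of* (4).

The two-step method [12] is Method 3.2 with $G_1x^{(k)}$ in place of $G_1y^{(k)}$. The one-step method [1] is

$$(\Lambda+F_1)x^{(k+1)}=G_1x^{(k)}+(\Lambda-A)|x^{(k)}|-\gamma q.$$

We study two choices from [2, Remark 3.3]:

- $F_1=F_2=D/\alpha$ with $\alpha>0$, giving the relaxed Jacobi methods MJOR I and MJOR II;
- $F_1=D-L$ and $F_2=D-U$, giving the Gauss–Seidel methods MGS I and MGS II.

For given $A$ and $\Lambda$, a method is *convergent* if its iterates $x^{(k)}$ and $y^{(k)}$ tend to $x^*$ for every $q$ and all initial guesses. It is *unconditionally convergent* if it is convergent with $\Lambda=\theta D$ for every $\theta>0$.

**Remark 3.3.** Let $P$ and $Q$ be positive diagonal matrices. For the splittings above, replacing $(A,\Lambda,q,x,y)$ by $(PAQ^{-1},P\Lambda Q^{-1},Pq,Qx,Qy)$ maps iterates to iterates and preserves $D^{-1}\Lambda$. Taking $Q=P^{-1}=D^{1/2}$, we may assume $D=I$ in all proofs. This choice also preserves symmetry and $\|x\|_\Lambda$.

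**Lemma 3.4.** *Method 3.1 is not convergent if*

$$H(\Sigma)=\begin{bmatrix}\Lambda+F_1+G_1&(\Lambda-A)\Sigma\\-G_2&\Lambda+F_2+(\Lambda-A)\Sigma\end{bmatrix}$$

*is singular for some diagonal matrix $\Sigma$ with entries in $[-1,1]$.*

*Proof.* Let $(\eta,\xi)\ne0$ be a real null vector and put $\bar x=\Sigma|\xi|$. Then $|\bar x\pm\xi|=|\xi|\pm\Sigma\xi$. Choose $q$ so that $(\Lambda+A)\bar x=(\Lambda-A)|\xi|-\gamma q$. The sequences

$$y^{(k)}=\bar x+(-1)^k\eta,\qquad x^{(k)}=\bar x+(-1)^k\xi$$

satisfy (4) and form an orbit of period two. □

## 4. Convergence results

In this section a prime denotes the next iterate, and

$$e=x^{(k)}-x^*,\qquad u=|x^{(k)}|-|x^*|.$$

Note that $|u|\le|e|$. We begin with an exact criterion for Jacobi splittings.

**Theorem 4.1.** *Let $A$ be SPD and $\Lambda=\theta D$ with $\theta>0$. For an eigenvalue $a$ of $D^{-1}A$, put*

$$\tau=\frac{1-\alpha a}{1+\alpha\theta},\qquad c=\frac{\theta-a}{\theta+a}.$$

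*MJOR I is convergent if and only if every eigenvalue satisfies*

$$\tau>-1\qquad\text{and}\qquad|c|\,\Big|1-\frac{2\tau^2}{1+\tau}\Big|<1. \tag{5}$$

*Proof.* Let $D=I$. We always have $\tau<1$ and $|c|<1$. For $\Sigma=\sigma I$, the matrix $H(\Sigma)$ splits into $2\times2$ blocks in an orthonormal eigenbasis of $A$. The determinant of each block is a positive multiple of

$$1+\tau+\sigma c\,(1+\tau-2\tau^2).$$

This vanishes for some $\sigma\in[-1,1]$ if $\tau=-1$ or if the second inequality in (5) fails. Lemma 3.4 then excludes convergence. We may therefore assume, for every eigenvalue, that $\tau\ne-1$ and that the second inequality holds.

Let $X$, $Y$ and $\hat u$ be the coordinates of $e$, $y^{(k)}-x^*$ and $u$ along one basis vector, and put $v=c\hat u$. Then (4) gives

$$Y'=\tau Y+(1-\tau)v,\qquad X'=\tau^2Y+(1-\tau^2)v. \tag{6}$$

Set $\kappa=\tau^2/(1+\tau)$ and $Z=(1+\tau)Y-\tau v$. Expansion shows that

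$$X'=(1-\kappa)v+\kappa Z,\qquad Z^2=v^2-\frac{1+\tau}{1-\tau}\,(Y'^2-Y^2).$$

Let $g=|1-\kappa|+|\kappa|=\max\{1,|1-2\kappa|\}$. By the Cauchy–Schwarz inequality,

$$X'^2\le g\big(|1-\kappa|v^2+|\kappa|Z^2\big)=g^2c^2\hat u^2-w\,(Y'^2-Y^2),\qquad w=g|\kappa|\frac{1+\tau}{1-\tau}.$$

The maximum $\nu$ of $g|c|$ over all eigenvalues is less than $1$. Sum over the basis and use $\|u\|\le\|e\|$. For $V=\|e\|^2+\sum_jw_jY_j^2$ we obtain

$$V'\le V-(1-\nu^2)\|e\|^2.$$

There are two cases.

1. Every $\tau$ exceeds $-1$. Then $V\ge0$, so $e\to0$. Since $|\tau|<1$, (6) also gives $y^{(k)}\to x^*$.
2. Some $\tau$ is less than $-1$. The corresponding $w$ is negative. Take $x^{(0)}=x^*$, and let $y^{(0)}-x^*$ be the corresponding basis vector. Then $V$ starts negative and never increases, so the errors do not tend to zero. □

**Corollary 4.2.** *Let $A$ be SPD. MJOR I is unconditionally convergent if and only if*

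$$\alpha\,\rho(D^{-1}A)\le\varphi:=\frac{1+\sqrt5}2.$$

*Proof.* If the bound holds, then $1-\varphi\le\tau<1$ for every $a$ and $\theta$. Hence $\tau^2\le1+\tau$, and (5) follows from $|c|<1$.

Conversely, suppose that $\alpha a>\varphi$, and let $\theta\to0$. Then $|c|\to1$ and $\tau\to1-\alpha a<1-\varphi$. If $\alpha a>2$, the first inequality in (5) eventually fails. Otherwise $\tau^2/(1+\tau)$ tends to a limit in $(1,\infty]$, and the second eventually fails. □

We turn to Gauss–Seidel splittings. In the next theorem, the parameters of the black unknowns are arbitrary positive numbers.

**Theorem 4.3.** *Let $A$ be SPD of the form* (2). *Let $\Lambda=\operatorname{diag}(\theta D_1,\Lambda_2)$, where $\theta>0$ and $\Lambda_2$ is a positive diagonal matrix. Let $m$ and $M$ be the smallest and largest of the numbers $1,\Lambda_{11}/a_{11},\dots,\Lambda_{nn}/a_{nn}$, and put*

$$\mu=\rho(D^{-1}B),\qquad\delta=1-\mu^2,\qquad N=\frac M\delta+\frac1m.$$

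*Then MGS I is convergent. For every $q$, all initial guesses and $k\ge1$,*

$$\|x^{(k)}-x^*\|_\Lambda\le\sqrt{\frac2m}\,\Big(1-\frac1{16N}\Big)^{k-1}\|x^{(1)}-x^*\|_\Lambda. \tag{7}$$

*Proof.* Let $D=I$, $p=1+\theta$ and $S=I-C^TC$. Since $A$ is SPD, $\|C\|=\mu<1$, and the eigenvalues of $S$ lie in $[\delta,1]$. Subscripts 1 and 2 denote red and black parts.

*Step 1: the error equations.* The black rows of the two lines of (4) coincide, so $y_2^{(k)}=x_2^{(k)}$ for $k\ge1$. Fix $k\ge1$ and put

$$d=e_2'-e_2,\qquad r=e_1'+u_1,\qquad s=e_2'+u_2,\qquad g=Cd/p,\qquad h=r-Cs.$$

Subtracting the red rows of (4) gives $y_1'=x_1'-g$. Subtracting (3) from the second line of (4) now yields

$$r+\theta(e_1'-u_1)=Cs,\qquad s+\Lambda_2(e_2'-u_2)=C^T(r-g). \tag{8}$$

*Step 2: a decreasing energy.* Let $\Phi$ be the sum of the functions $\phi$ of Lemma 2.2 over the black indices $i$, with $\omega=\Lambda_{ii}$, $t=x_i^{(k)}$ and $t^*=x_i^*$. Define

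$$V=p\|e\|_\Lambda^2+\Phi,\qquad J=\|e\|_\Lambda^2-\|u\|_\Lambda^2\ge0,\qquad E=s^TSs+\tfrac12\|h\|^2+\tfrac12\|g\|^2.$$

Take the inner product of the first equation in (8) with $pr$ and of the second with $ps+d$, and add. By Lemma 2.2(c),

$$\begin{aligned}p\big(\|e'\|_\Lambda^2-\|u\|_\Lambda^2\big)+\Phi'-\Phi+m\|d\|^2
&\le p\big[-\|r\|^2-\|s\|^2+r^TCs+(Cs+g)^T(r-g)\big]\\
&=-p\big[s^TSs+\|h\|^2-g^Th+\|g\|^2\big]\\&\le-pE.\end{aligned}$$

Therefore

$$V-V'\ge pE+pJ+m\|d\|^2. \tag{9}$$

*Step 3: the decrease controls the energy.* By (8), the red and black parts of $\Lambda(e'-u)$ are $-h$ and $C^T(h-g)-Ss$. Thus

$$\|\Lambda(e'-u)\|^2\le4\|h\|^2+3\|g\|^2+3s^TSs\le8E.$$

Also,

$$\|e'+u\|^2=\|r\|^2+\|s\|^2\le2\|h\|^2+3\|s\|^2\le4E/\delta.$$

It follows that

$$2\|u\|_\Lambda^2\le\|e'+u\|_\Lambda^2+\|e'-u\|_\Lambda^2\le\Big(\frac{4M}\delta+\frac8m\Big)E.$$

Since $e_2+u_2=s-d$, Lemma 2.2(b) gives

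$$\Phi\le\|e\|_\Lambda^2+\frac E{2\delta}+\frac{\|d\|^2}2+\frac J{2m}.$$

Using $p+1\le2p$ and $\|e\|_\Lambda^2=\|u\|_\Lambda^2+J$, we get

$$V\le\Big(\frac{4M}\delta+\frac8m+\frac1{2\delta}\Big)pE+\Big(2+\frac1{2m}\Big)pJ+\frac{\|d\|^2}2\le8N\big(pE+pJ+m\|d\|^2\big).$$

By (9), $V'\le(1-\frac1{8N})V\le(1-\frac1{16N})^2V$. Lemma 2.2(a) gives $p\|e\|_\Lambda^2\le V\le\frac{2p}m\|e\|_\Lambda^2$, which proves (7). Finally, $y_1'=x_1'-g$ and $y_2'=x_2'$, so $y^{(k)}\to x^*$. □

For $\Lambda=\theta D$, this rate has the correct order for each individual matrix.

**Theorem 4.4.** *Let $A$ be a nondiagonal SPD matrix of the form* (2), *and let $\Lambda=\theta D$. Let $\varrho$ be the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ for MGS I over all $q$ and all initial guesses. Then*

$$\frac1{16N}\le1-\varrho\le\frac6N,\qquad N=\frac{\max\{1,\theta\}}{1-\mu^2}+\frac1{\min\{1,\theta\}}.$$

*Proof.* The left inequality follows from (7). For the right one, let $D=I$ and $y^{(0)}=x^{(0)}$. Equations (8) then hold from $k=0$ and can be written as

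$$W(e'-e)=-A(e+u)-\Lambda(e-u),\qquad W=\Lambda+A+\operatorname{diag}(0,C^TC/p). \tag{10}$$

Near a solution $x^*>0$, the iteration matrix is $I-2W^{-1}A$. Near a solution $x^*<0$, it is $I-2\theta W^{-1}$. Both have their eigenvalues in $(-1,1)$. A small initial error along an eigenvector therefore stays in the linear region, so $\varrho$ is at least each of these eigenvalues.

Let $v=(v_1,v_2)/\sqrt2$, where $v_1,v_2$ are unit vectors with $Cv_2=\mu v_1$. Then

$$v^TAv=1-\mu,\qquad v^TWv=\frac p2+\frac{(p-\mu)^2}{2p}\ge\frac p2.$$

Hence $1-\varrho\le4(1-\mu)/p\le4\delta/M$. Also, $W$ has a diagonal entry equal to $p$, so $1-\varrho\le2\theta/p\le2m$. Together these give $(1-\varrho)N\le6$. □

In particular, every $\theta\in[1-\mu^2,1]$ achieves the best value of $1-\varrho$ over $\theta>0$, up to an absolute constant.

The next theorem shows that the numbering is essential.

**Theorem 4.5.** *Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ in which some cycle contains an increasing path. There is a strictly diagonally dominant SPD matrix with graph $\mathcal G$ such that, for all sufficiently small $\theta>0$, MGS I with $\Lambda=\theta D$ is not convergent.*

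*Proof.* *Step 1: the matrix.* Let $i<k<l$ be consecutive vertices of the cycle. By moving down the cycle, we may assume that $i$ is smaller than both of its neighbours on it.

Let $A=I-B$ be symmetric. Give $B$ the entry $\varepsilon$ on the edge $\{i,k\}$, the entry $b=1/4$ on the other edges of the cycle, and zeros elsewhere.

Removing $\{i,k\}$ from the cycle leaves a path from $k$ to $i$. It consists alternately of maximal ascents and descents, beginning with an ascent and ending with a descent. Let $\mathcal P$ consist of $k$ and the top vertices of those ascents, other than the first, that have exactly one edge. Put $\Sigma_{jj}=1$ for $j\in\mathcal P$ and $\Sigma_{jj}=-1$ otherwise.

Consider $H(\Sigma)$ at $\theta=0$, acting on $(\eta,\xi)$. Make the invertible change of variables

$$s=\eta-\Sigma\xi,\qquad w=-\eta-\Sigma\xi,$$

and write $v=\xi-\Sigma\xi$. Then $v_j=0$ for $j\in\mathcal P$, and $v_j=s_j+w_j$ otherwise. The equations for a null vector become

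$$s=Ls+Uw,\qquad v=Ls+Uv. \tag{11}$$

The unknown $w_k$ occurs only once, as the term $\varepsilon w_k$ in the first equation at vertex $i$. Hence $\det H(\Sigma)=\varepsilon\Delta(\varepsilon)$ for a polynomial $\Delta$.

*Step 2: $\Delta(0)\ne0$.* Replace that term by $w_k$ and set $\varepsilon=0$ elsewhere. We must show that the resulting system has only the zero solution.

Call a vertex *null* if $s$, $v$ and $w$ vanish there, except that at $k$ we require only $s_k=v_k=0$. Vertices off the cycle are null. We proceed along the path from $k$.

*Ascents.* Label the vertices of an ascent temporarily by $0,\dots,r$. At its top, the right sides in (11) agree, so $s_r=v_r$.

For the first ascent, $v_0=0$, and the equations at vertex $0$ give

$$v_1=0,\qquad w_1=-s_1,\qquad s_0=bw_1.$$

For a later ascent, assume inductively that all earlier vertices are null and that $s_0=0$. The equations at vertex $0$ give

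$$w_1=0,\qquad v_0=bv_1.$$

If $r=1$, then $v_1=0$ in both cases, in the second by the choice of $\mathcal P$. Thus $s_1=0$, and both vertices are null.

If $r\ge2$, the vertices $1,\dots,r$ lie outside $\mathcal P$. Then $w_r=0$, and (11) gives

$$bw_{j+1}=s_j-bs_{j-1},\qquad bs_{j+1}=w_j\qquad(1\le j<r). \tag{12}$$

Suppose that $s_1\ne0$. After changing the sign of the solution, we have $s_1>0$, $s_0\le0$ and $w_1\le0$. The numbers $\hat s_j=(-1)^{j+1}s_j$ and $\hat w_j=(-1)^jw_j$ satisfy

$$b\hat w_{j+1}=\hat s_j+b\hat s_{j-1},\qquad b\hat s_{j+1}=\hat w_j.$$

So they are nonnegative for $1\le j\le r$. As far as the indices go, $\hat w_2>0$, $\hat w_3>0$ and $\hat w_{j+2}\ge\hat w_j/b^2$. This contradicts $w_r=0$. Hence $s_1=s_0=w_1=0$, and (12) together with $v_0=bv_1$ shows that the whole ascent is null.

*Descents.* Suppose that a vertex and all its predecessors are null, and that the next vertex is smaller. The first equation at the null vertex gives $s=0$ at the next one. If that vertex is interior to the descent, the two right sides in (11) agree there, so it is null too. We thus reach the bottom of the descent with $s=0$, as the induction requires.

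At the last vertex $i$, we have $s_i=0$, and its predecessor is null. The first equation gives $w_k=0$. The second gives $v_i=0$, so $w_i=0$. This proves $\Delta(0)\neq0$.

*Step 3: a periodic orbit.* Choose a small $\varepsilon\ne0$ with $\varepsilon\Delta(\varepsilon)<0$. Put sufficiently small nonzero symmetric entries on the remaining edges of $\mathcal G$. The resulting matrix is strictly diagonally dominant and SPD. By continuity, $\det H(\Sigma)<0$ for all small $\theta>0$. On the other hand,

$$\det H(0)=(1+\theta)^n\det\big((1+\theta)I+U-L\big)>0,$$

because $U-L$ is skew-symmetric. So $H(t\Sigma)$ is singular for some $t\in(0,1)$, and Lemma 3.4 applies. □

**Corollary 4.6.** *Call a numbering of a graph* safe *if MGS I is unconditionally convergent for every SPD matrix with that numbered graph.*

1. *A graph has a safe numbering if and only if it is bipartite.*
2. *A numbering of a 2-connected graph is safe if and only if it is red–black.*

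*Proof.* Red–black numberings are safe by Theorem 4.3, and every bipartite graph has one. On a cycle without an increasing path, local minima and maxima alternate, so the cycle is even. Hence Theorem 4.5 applies to every numbering of a nonbipartite graph.

In a 2-connected graph, every increasing path $i,k,l$ lies on a cycle, since $i$ and $l$ remain connected after $k$ is deleted. Theorem 4.5 applies again. □

For symmetric $H_+$-matrices, no failure occurs near a strictly positive solution, whatever the numbering.

**Theorem 4.7.** *Let $A$ be a symmetric $H_+$-matrix, let $z^*>0$, and let $\Lambda=\theta D$ with $\theta>0$. Then the iterates of MGS I tend to $x^*$ from all initial guesses sufficiently close to $x^*$.*

*Proof.* Let $D=I$ and $p=1+\theta$. Then $\|U\|\le\rho(|B|)<1$. Since $x^*>0$, the error iteration is linear near $x^*$. Suppose that it has an eigenvalue $1/t$ with $0<|t|\le1$, and an eigenvector $(\eta,\xi)$. Subtracting the lines of (4) gives $(pI-tU)\eta=(pI-U)\xi$. Hence $\xi\neq0$ and

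$$\eta=\xi-(1-t)g,\qquad g=(pI-tU)^{-1}U\xi.$$

The second line of (4) becomes

$$(1+t)A\xi+(1-t)(\theta\xi+Lg)=0.$$

Thus $t\ne1$, and

$$\frac{1+t}{1-t}\,\xi^HA\xi+\theta\|\xi\|^2+\big((pI-tU)g\big)^Hg=0.$$

The first and third terms have nonnegative real parts, and the second is positive. This contradiction shows that the spectral radius is less than $1$. □

## 5. Examples

All examples in this section are exact calculations.

**Example 5.1.** *The test matrices of* [2]. These are five-point matrices on an $\ell\times\ell$ grid with diagonal $4+\eta$, where $\eta\ge0$. The first has off-diagonal entries $-1$. The second has entries $-0.5$ and $-1.5$, and a positive diagonal similarity makes it symmetric, so Remark 3.3 applies. Their Jacobi spectral radii are, respectively,

$$\mu=\frac4{4+\eta}\cos\frac\pi{\ell+1}\qquad\text{and}\qquad\mu=\frac{2\sqrt3}{4+\eta}\cos\frac\pi{\ell+1}.$$

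The Gauss–Seidel experiments in [2] use $\theta=1/2$, for which the theorems there require $\mu<1/2$. In Table 2 of [2], however, $\mu\approx0.93$.

After red–black renumbering, Theorem 4.3 gives global convergence for all $\ell$, $\eta$, $\theta$ and $q$. For the row-wise numbering and the positive solutions used in [2], Theorem 4.7 gives local convergence for every $\theta$.

For the first matrix, MJOR I with $\alpha=1$ is unconditionally convergent on all grids exactly when $\eta\ge2(\sqrt5-1)$, by Corollary 4.2.

**Example 5.2.** *The other Jacobi methods.* Let $A$ be SPD, and suppose that $D^{-1}A$ has an eigenvalue $a>1/\alpha$. Take $x^*>0$ and small errors along a corresponding eigenvector. With $\tau$ and $c$ from Theorem 4.1, put $\beta=(1-\tau)c$.

The one-step and two-step methods multiply the error by $\tau+\beta$ and $(\tau+\beta)^2$. At $\theta=a-1/\alpha$, these equal $-1$ and $1$. From its second step on, MJOR II multiplies the error by $\tau+\beta(\tau+\beta)$. This equals $1$ at $\theta=(a-1/\alpha)/2$, where $\beta=-1$. So none of the three is unconditionally convergent if $\alpha\rho(D^{-1}A)>1$.

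**Example 5.3.** *The other Gauss–Seidel methods.* Let

$$A=\begin{bmatrix}1&-b\\-b&1\end{bmatrix},\qquad b=\frac5{\sqrt{28}},\qquad\Lambda=\tfrac12I,\qquad x^*=\begin{bmatrix}100\\-100\end{bmatrix}.$$

Substitution shows that MGS II has the orbit

$$y^{(k)}=x^*+(-1)^k\begin{bmatrix}56b\\-5\end{bmatrix},\qquad x^{(k)}=x^*+(-1)^k\begin{bmatrix}28b\\65\end{bmatrix}.$$

Thus $z^{(k)}$ oscillates for the parameter used in [2], while MGS I converges.

For any nondiagonal SPD matrix (2), the iteration matrix $T$ of the two-step method near $x^*>0$ satisfies

$$I-T=2(\Lambda+D-U)^{-1}(2\Lambda+B)(\Lambda+D-L)^{-1}A.$$

This is singular for $\Lambda=\mu D/2$, so that method is not unconditionally convergent either.

The one-step method does converge for every SPD matrix (2) and every positive diagonal $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$. In the notation of the proof of Theorem 4.3, its error equations are

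$$r+\Lambda_1(e_1'-u_1)=C(s-d),\qquad s+\Lambda_2(e_2'-u_2)=C^Tr.$$

Take inner products with $r$ and $s+d$. By Lemma 2.2(c), $\|e\|_\Lambda^2+\Phi$ decreases by at least $(e'+u)^TA(e'+u)+m\|d\|^2$. Hence $r,s,d\to0$. The equations then give $e'-u\to0$, so $e\to0$.

Of the three ways of adding a backward sweep considered here, only Method I therefore preserves unconditional convergence on this class.

**Example 5.4.** *The condition on the red parameters in Theorem 4.3 cannot be dropped.* Take two red and two black unknowns, $D=I$, and any nonscalar positive diagonal $\Lambda_1$. Put $\Gamma=(I+\Lambda_1)^{-1}$. Then (10) holds with $C^T\Gamma C$ in place of $C^TC/p$.

Choose an orthogonal $Q$ for which $Q^T\Gamma Q$ is not diagonal, and an SPD matrix $Y$ with $(YQ^T\Gamma Q)_{22}<0$. Let $C=Q(I-\varepsilon Y^{-1})^{1/2}$ and, temporarily, $\Lambda_2=\operatorname{diag}(1,0)$. For small $\varepsilon>0$, $A$ is SPD and

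$$(A^{-1}W)_{44}=\varepsilon^{-1}(YQ^T\Gamma Q)_{22}+O(1)<0.$$

The leading $3\times3$ minor of $W^{-1}A$ equals $\det(W^{-1}A)\,(A^{-1}W)_{44}$, so it is negative. Near $x^*=(1,1,1,-1)^T$, the iteration matrix $I-2W^{-1}A\operatorname{diag}(1,1,1,0)$ therefore has an eigenvalue greater than $1$.

The local spectral radius remains greater than $1$ when the last entry of $\Lambda_2$ is made small and positive. For this $\Lambda$, it is less than $1$ when $C=0$. So it equals $1$ when $C$ is replaced by $tC$ for some $t\in(0,1)$. For that SPD matrix, MGS I has small orbits around $x^*$ that do not tend to $x^*$.

## 6. Conclusions

For symmetric positive definite problems, Method I of [2] can converge without any restriction on $\theta$. With Jacobi splittings, the exact condition is $\alpha\rho(D^{-1}A)\le(1+\sqrt5)/2$. With Gauss–Seidel splittings, red–black numberings always suffice, and on 2-connected graphs they are the only safe ones. Both positive results fail for Method II, although the theory in [2] does not distinguish the two methods.

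We have not classified the safe numberings of graphs with cut vertices, and we have not treated SOR splittings with $\alpha\ne1$.

## References

[1] Z.-Z. Bai. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numerical Linear Algebra with Applications*, 17(6):917–933, 2010.

[2] M. Bashirizadeh and M. Hajarian. Two classes of modulus-based methods for solving linear complementarity problems. *Filomat*, 38(13):4495–4509, 2024.

[3] K. Bredies and H. Sun. Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. *SIAM Journal on Numerical Analysis*, 53(1):421–444, 2015.

[4] L. Chen, D. Sun, and K.-C. Toh. An efficient inexact symmetric Gauss–Seidel based majorized ADMM for high-dimensional convex composite conic programming. *Mathematical Programming*, 161:237–270, 2017.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. SIAM, 2009.

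[6] J.-L. Dong and M.-Q. Jiang. A modified modulus method for symmetric positive-definite linear complementarity problems. *Numerical Linear Algebra with Applications*, 16(2):129–143, 2009.

[7] E. I. Jury and B. W. Lee. On the stability of a certain class of nonlinear sampled-data systems. *IEEE Transactions on Automatic Control*, 9(1):51–61, 1964.

[8] Y.-F. Ke and C.-F. Ma. On the convergence analysis of two-step modulus-based matrix splitting iteration method for linear complementarity problems. *Applied Mathematics and Computation*, 243:413–418, 2014.

[9] B. Kumar, A. K. S. Sengar, and Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948, 2026.

[10] S. Miyamoto and M. Yamashita. Sparsity exploitation of accelerated modulus-based Gauss–Seidel method for interactive rigid body simulations. arXiv:1910.09873, 2019.

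[11] W. M. G. van Bokhoven. *Piecewise-Linear Modelling and Analysis*. Thesis, Eindhoven, 1981.

[12] L.-L. Zhang. Two-step modulus-based matrix splitting iteration method for linear complementarity problems. *Numerical Algorithms*, 57(1):83–99, 2011.

[13] L.-L. Zhang and Z.-R. Ren. Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems. *Applied Mathematics Letters*, 26(6):638–642, 2013.
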